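# A Short Proof of the Chu–Raginsky Chaining Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, self-contained proof of the generalization bound that Chu and Raginsky obtained by chaining in the space of probability measures. The main tool is a decorrelation lemma with a random scale, proved by evaluating one integral and drawing one tangent line. The argument uses no ghost sample, symmetrization, Hoeffding inequality, or Orlicz norm. It needs no additional assumptions and lowers the constant from $\sqrt{48}$ to $\sqrt3$. Their coupling bound, their bound for subgaussian increments, and their decorrelation lemma are also recovered with smaller constants.

## 1 Introduction

Information-theoretic generalization bounds control the gap between population risk and empirical risk through the dependence of the learned hypothesis on the training data [2, 3]. Chaining refines them by measuring this dependence at several resolutions [4, 5, 6]. Chu and Raginsky [1] gave a general form of this idea, in which the learning algorithm is joined to a prior by an arbitrary sequence of coupled Markov kernels. Their chaining bound [1, Thm. 4], which we take as the main theorem of that paper, makes no tail assumption on the loss. In the notation of Section 2, it reads

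$$
\mathbf E[\mathrm{gen}(W,S)]\le\sqrt{\frac{48}{n}}\sum_{k=1}^K\mathbf E\Big[(d_\ell+d_{S,\ell})(W_k,W_{k-1})\,\psi_2^{-1}(R_k)+d_\ell(\bar W_k,\bar W_{k-1})\Big].\tag{1}
$$

The difficulty is that the scale $d_{S,\ell}$ of each increment depends on the data. The proof in [1] handles an increment in six steps:

1. Derive a decorrelation lemma by bounding the convex conjugate of $\psi_2$.
2. Introduce a ghost sample.
3. Insert Rademacher signs and apply Hoeffding's inequality conditionally.
4. Convert the resulting tail bound into an Orlicz-norm bound.
5. Separate the random scale from the exponential moment, using Cauchy–Schwarz and an inequality for $\psi_2^2$.
6. Integrate out the ghost sample.

We know of no other proof of (1). Liu, Fan, and Gündüz [7] sharpen the unchained mutual information bound of [1] for subgaussian losses. Closer in method are the PAC-Bayes bounds of Kuzborskij and Szepesvári [8], which allow a random scale. They average the squared scale and the information density separately, whereas (1) keeps the scale and the information term inside one expectation. Our goal is to prove (1) directly, with a tangent-line bound in place of step 1 and without steps 2–6.

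### 1.1 The idea, informally

Let $G$ be an increment of the generalization error and $B$ its random scale. A scalar inequality gives $\mathbf E[e^{\lambda G-\lambda^2B^2/2}]\le1$ for every real $\lambda$. We cannot optimize over $\lambda$, because the best value is random. We proceed as follows instead.

- **Integration over all scales.** Averaging the inequality over $\pm\lambda$, subtracting $1$, and integrating against $\mathrm d\lambda/\lambda^2$ gives $\mathbf E[B\,F(G/B)]\le0$, where $F$ is even, $F(0)=-1$, and $F''(x)=e^{x^2/2}$. This weight produces exactly one factor of $B$, so there is nothing left to separate.
- **A tangent line.** Bounding $F$ below by the tangent whose slope is the density ratio gives one term of (1).

Several ingredients are borrowed. The couplings, the telescoping, and the use of convex duality for decorrelation come from [1]. The exponential inequality is an uncentered variant of one due to Bercu and Touati [9]; see also [8]. Integrating it over $\lambda$ is the method of mixtures, developed for such pairs by de la Peña, Klass, and Lai [10]. The function $F$ is, up to sign, a confluent hypergeometric function from the sharp martingale inequalities of Davis [11] and Wang [12]. It is also the online learning potential of Harvey et al. [13] and of Zhang, Cutkosky, and Paschalidis [14], who derive from its conjugate a regret bound of the same shape as our Lemma 1. The contribution here is to write $F$ as a mixture and use it for decorrelation at a random scale.

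## 2 Preliminaries

**Basic definitions.** All spaces are standard Borel. For $p\ge1$, put $\psi_p(x):=e^{x^p}-1$, so that $\psi_2^{-1}(r)=\sqrt{\log(1+r)}$.

The sample $S=(Z_1,\dots,Z_n)$ has i.i.d. entries in $\mathcal Z$, and a learning algorithm is a Markov kernel $P_{W|S}$ into a hypothesis space $\mathcal W$. For a measurable loss $\ell:\mathcal W\times\mathcal Z\to\mathbb R_+$, define

$$
\mathrm{gen}(w,S):=\mathbf E[\ell(w,Z_1)]-\frac1n\sum_{i=1}^n\ell(w,Z_i),
$$

$$
d_{S,\ell}^2(u,v):=\frac1n\sum_{i=1}^n\big(\ell(u,Z_i)-\ell(v,Z_i)\big)^2,\qquad d_\ell^2(u,v):=\mathbf E[d^2_{S,\ell}(u,v)].
$$

**Chains of measures.** A *chain* consists of:

- kernels $P^0_{W|S},\dots,P^K_{W|S}$, where $P^0_{W|S}=Q_W$ does not depend on $S$ and $P^K_{W|S}=P_{W|S}$;
- couplings $P_{W_kW_{k-1}|S}$ of $P^k_{W|S}$ and $P^{k-1}_{W|S}$, measurable in $S$;
- probability measures $\rho_k$ on $\mathcal W\times\mathcal W$, not depending on $S$, with $P_{W_kW_{k-1}|S}\ll\rho_k$.

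Densities of kernels are always chosen jointly measurable. We write

$$
R_k:=\frac{\mathrm dP_{W_kW_{k-1}|S}}{\mathrm d\rho_k}(W_k,W_{k-1}),\qquad(\bar W_k,\bar W_{k-1})\sim\rho_k .
$$

As is implicit in [1], population risks are finite and $\mathrm{gen}(W_0,S)$ is integrable. For $K=\infty$, the endpoint condition means $\mathbf E[\mathrm{gen}(W_k,S)]\to\mathbf E[\mathrm{gen}(W,S)]$. This is the telescoping identity on which [1, Thm. 4] rests, and Appendix B.3 relates it to weak convergence.

**Canonical pairs.** Following [8, 10], real random variables $G$ and $B\ge0$ form a *canonical pair* if

$$
\mathbf E\big[e^{\lambda G-\lambda^2B^2/2}\big]\le1\qquad\text{for all }\lambda\in\mathbb R.\tag{2}
$$

All proofs are in the appendices. The complete proof of (1) consists of Proposition A.1, Lemma 1, and Theorems 1 and 3.

## 3 The decorrelation lemma with a random scale

**Lemma 1.** *Let $(G,B)$ be a canonical pair, and let $R\ge0$ be any random variable on the same probability space. Then*

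$$
\mathbf E\big[R|G|\big]\le\sqrt3\,\mathbf E\big[RB\,\psi_2^{-1}(R)\big]+\mathbf E[B].\tag{3}
$$

In contrast with [1, Lemma 1], no exponential moment remains on the right-hand side.

We always take $R$ to be a density. Suppose that $(X,Y)$ has law $r(x,y)P_X(\mathrm dx)\rho(\mathrm dy)$, and that $(G(X,y),B(X,y))$ is canonical under $P_X$ for $\rho$-almost every $y$. Apply (3) for fixed $y$ with $R=r(X,y)$, and integrate against $\rho$. By Tonelli's theorem,

$$
\mathbf E|G(X,Y)|\le\sqrt3\,\mathbf E\big[B(X,Y)\,\psi_2^{-1}(r(X,Y))\big]+\mathbf E[B(X,\bar Y)],\tag{4}
$$

where $\bar Y\sim\rho$ is independent of $X$.

## 4 Estimates for a single coupling

Let $P_{UV|S}$ be a kernel into $\mathcal W\times\mathcal W$, and let $\rho$ be a probability measure with $P_{UV|S}\ll\rho$. Both marginals of the kernel may depend on $S$. Put $R:=\frac{\mathrm dP_{UV|S}}{\mathrm d\rho}(U,V)$, and let $(\bar U,\bar V)\sim\rho$ be independent of everything else.

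**Theorem 1.** *In this setting,*

$$
\mathbf E|\mathrm{gen}(U,S)-\mathrm{gen}(V,S)|\le\frac1{\sqrt n}\,\mathbf E\Big[\sqrt{3(d_\ell^2+d_{S,\ell}^2)(U,V)}\;\psi_2^{-1}(R)+\sqrt2\,d_\ell(\bar U,\bar V)\Big].
$$

Taking $P_{UV|S}$ to be a coupling of $P_{W|S}$ and $Q_W$ recovers [1, Cor. 3].

That corollary was deduced in [1] from a bound whose statement involves a ghost sample. We do not need this bound, but it also follows from Lemma 1. Let $S'$ be a copy of $S$ independent of everything else, let $\tilde S:=(S,S')$, and set

$$
\eta_i(u,v):=\ell(u,Z_i')-\ell(v,Z_i')-\ell(u,Z_i)+\ell(v,Z_i),\qquad\sigma^2(u,v,\tilde S):=\sum_{i=1}^n\eta_i(u,v)^2 .
$$

**Theorem 2.** *In the same setting,*

$$
\mathbf E|\mathrm{gen}(U,S)-\mathrm{gen}(V,S)|\le\frac1n\,\mathbf E\Big[\sqrt3\,\sigma(U,V,\tilde S)\,\psi_2^{-1}(R)+\sigma(\bar U,\bar V,\tilde S)\Big].
$$

By the conditional Jensen inequality applied to the last term, this gives [1, Thm. 3] with $\sqrt3$ in place of $\sqrt{24}$.

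## 5 Estimates via chaining in the space of measures

Summing Theorem 1 along a chain gives the main result.

**Theorem 3.** *For every chain, finite or infinite,*

$$
\mathbf E[\mathrm{gen}(W,S)]\le\frac1{\sqrt n}\sum_{k=1}^K\mathbf E\Big[\sqrt{3(d_\ell^2+d_{S,\ell}^2)(W_k,W_{k-1})}\;\psi_2^{-1}(R_k)+\sqrt2\,d_\ell(\bar W_k,\bar W_{k-1})\Big].\tag{5}
$$

*In particular, (1) holds with $48$ replaced by $3$.*

## 6 The Orlicz-space bounds

When an Orlicz bound is assumed from the outset, $\psi_p$ itself can play the role of $F$. This sharpens both parts of [1, Lemma 1]. Nothing in this section is needed for Theorem 3.

**Proposition 1.** *Let $\mu\ll\nu$ be probability measures, $r:=\mathrm d\mu/\mathrm d\nu$, and $p\ge1$. Write $\langle\mu,f\rangle:=\int f\,\mathrm d\mu$. For measurable $f,g\ge0$,*

$$
\langle\mu,fg\rangle\le\langle\mu,f\psi_p^{-1}(r)\rangle+\langle\nu,f\psi_p(g)\rangle,\tag{6}
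$$

$$
\langle\mu,fg\rangle\le2^{1/p}\|f\|_{L^2(\nu)}+2^{1/p}\langle\mu,f\psi_p^{-1}(r)\rangle+\|f\|_{L^1(\mu)}\big(\log\langle\nu,e^{g^p}\rangle\big)^{1/p}.\tag{7}
$$

As a consequence, the factor $\sqrt2$ in [1, Thm. 5] can be dropped.

**Theorem 4.** *Let $d$ be a measurable metric on $\mathcal W$ such that $\mathbf E\,\psi_2\big(\sqrt n\,|\mathrm{gen}(u,S)-\mathrm{gen}(v,S)|/d(u,v)\big)\le1$ for all $u\neq v$. Then, for every chain,*

$$
\mathbf E[\mathrm{gen}(W,S)]\le\frac1{\sqrt n}\sum_{k=1}^K\mathbf E\big[d(W_k,W_{k-1})\,\psi_2^{-1}(R_k)+d(\bar W_k,\bar W_{k-1})\big].
$$

## 7 Conclusion and future work

The chaining bound of Chu and Raginsky follows from the exponential inequality (2) by one integration and one tangent line. Independence of the data is used only to verify (2), so Lemma 1 also applies to the martingale canonical pairs of [9, 10]. We have not revisited the tail estimates or the Fernique–Talagrand application in [1]. Since $F$ takes negative values, Markov's inequality does not apply to it directly, and it would be interesting to find an equally short high-probability argument.

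## A Two elementary facts

Define the even function

$$
F(x):=\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-t^2/2}\cosh(tx)-1}{t^2}\,\mathrm dt .
$$

The integral converges because the integrand is bounded near $0$ and is $O(t^{-2})$ at infinity.

**Proposition A.1.** *For all $x\in\mathbb R$ and $r\ge0$:*

*(i)* $e^{x-x^2/2}\le1+x+x^2/2$.

*(ii)* $F(0)=-1$ *and* $r|x|\le\sqrt3\,r\,\psi_2^{-1}(r)+1+F(x)$.

*Proof.* (i) Since $1+x+x^2/2>0$ and $e^y\ge1+y$,

$$
(1+x+\tfrac{x^2}2)\,e^{-x+x^2/2}\ge(1+x+\tfrac{x^2}2)(1-x+\tfrac{x^2}2)=1+\tfrac{x^4}4\ge1 .
$$

(ii) Integration by parts gives $F(0)=-\sqrt{2/\pi}\int_0^\infty e^{-t^2/2}\,\mathrm dt=-1$. The Gaussian factor justifies differentiating under the integral sign, so

$$
F''(x)=\sqrt{\frac2\pi}\int_0^\infty e^{-t^2/2}\cosh(tx)\,\mathrm dt=e^{x^2/2}.
$$

Thus $F$ is convex, with minimum $-1$ at $0$. Since $e^{s^2/6}\ge1+s^2/6\ge2s/3$, for $a\ge0$ we have

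$$
F'(a)=\int_0^ae^{s^2/2}\,\mathrm ds\ge\int_0^a\tfrac{2s}3e^{s^2/3}\,\mathrm ds=e^{a^2/3}-1 .
$$

The point $a\ge0$ with $F'(a)=r$ therefore satisfies $a\le\sqrt3\,\psi_2^{-1}(r)$. The tangent line at $a$ gives

$$
F(x)=F(|x|)\ge F(a)+r(|x|-a)\ge-1+r|x|-\sqrt3\,r\,\psi_2^{-1}(r).\qquad\square
$$

## B Omitted proofs

### B.1 Proofs for Section 3

**Proof of Lemma 1.** We may assume $\mathbf E[B]<\infty$. Averaging (2) over $\pm\lambda$ gives

$$
\mathbf E\big[e^{-\lambda^2B^2/2}\cosh(\lambda G)-1\big]\le0.\tag{B.1}
$$

Letting $\lambda\to\infty$ shows that $G=0$ almost surely on $\{B=0\}$. On that event we read $BF(G/B)$ as $0$. The substitution $t=\lambda B$ yields

$$
B\,F(G/B)=\sqrt{\frac2\pi}\int_0^\infty\frac{e^{-\lambda^2B^2/2}\cosh(\lambda G)-1}{\lambda^2}\,\mathrm d\lambda .
$$

The negative part of the integrand is at most $(1-e^{-\lambda^2B^2/2})/\lambda^2$, whose integral $\sqrt{\pi/2}\,B$ has finite mean. Hence Fubini's theorem applies, and (B.1) gives $\mathbf E[BF(G/B)]\le0$.

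By Proposition A.1(ii) with $x=G/B$ and $r=R$,

$$
R|G|\le\sqrt3\,RB\,\psi_2^{-1}(R)+B+B\,F(G/B)\qquad\text{a.s.}
$$

Taking expectations proves (3). $\square$

### B.2 Proofs for Section 4

**Proof of Theorem 1.** We may assume $d_\ell<\infty$ $\rho$-almost everywhere, since otherwise the right-hand side is infinite. Fix $(u,v)$ with $d_\ell(u,v)<\infty$, put $\xi_i:=(\ell(v,Z_i)-\ell(u,Z_i))/n$, and let

$$
G:=\sum_{i=1}^n(\xi_i-\mathbf E\xi_i)=\mathrm{gen}(u,S)-\mathrm{gen}(v,S),\qquad B^2:=\sum_{i=1}^n\big(\xi_i^2+\mathbf E[\xi_i^2]\big)=\frac{(d_{S,\ell}^2+d_\ell^2)(u,v)}n .
$$

By Proposition A.1(i), for every real $\lambda$,

$$
\mathbf E\big[e^{\lambda\xi_i-\lambda^2\xi_i^2/2}\big]\le1+\lambda\mathbf E\xi_i+\tfrac{\lambda^2}2\mathbf E[\xi_i^2]\le e^{\lambda\mathbf E\xi_i+\lambda^2\mathbf E[\xi_i^2]/2}.
$$

Multiplying over $i$ and using independence shows that $(G,B)$ is canonical. Also $\mathbf E[B]\le\sqrt{\mathbf E[B^2]}=\sqrt{2/n}\,d_\ell(u,v)$. Now apply (4) with $X=S$ and $Y=(U,V)$. $\square$

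**Proof of Theorem 2.** For fixed $(u,v)$, the variables $\eta_i=\eta_i(u,v)$ are independent and symmetric. Since $\cosh y\le e^{y^2/2}$,

$$
\mathbf E\big[e^{\lambda\eta_i-\lambda^2\eta_i^2/2}\big]=\mathbf E\big[e^{-\lambda^2\eta_i^2/2}\cosh(\lambda\eta_i)\big]\le1 .
$$

So $G:=\frac1n\sum_i\eta_i$ and $B:=\sigma/n$ form a canonical pair. Apply (4) with $X=\tilde S$ and $Y=(U,V)$. The claim then follows from Jensen's inequality, because $\mathbf E[G(X,Y)\mid S,U,V]=\mathrm{gen}(U,S)-\mathrm{gen}(V,S)$. $\square$

### B.3 Proofs for Section 5

**Proof of Theorem 3.** Assume the right-hand side of (5) is finite. By Theorem 1, its $k$th term bounds $\mathbf E|\mathrm{gen}(W_k,S)-\mathrm{gen}(W_{k-1},S)|$. In particular, every $\mathrm{gen}(W_k,S)$ is integrable. Since $W_0$ is independent of $S$, we have $\mathbf E[\mathrm{gen}(W_0,S)]=0$, and so

$$
\mathbf E[\mathrm{gen}(W,S)]=\sum_{k=1}^K\mathbf E\big[\mathrm{gen}(W_k,S)-\mathrm{gen}(W_{k-1},S)\big].
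$$

This proves (5). The last assertion follows from $\sqrt{d_\ell^2+d_{S,\ell}^2}\le d_\ell+d_{S,\ell}$ and $\sqrt2\le\sqrt3$. $\square$

**Remark on infinite chains.** Chu and Raginsky leave the mode of convergence of the kernels open, and mention weak convergence for each $S$ as an example. This suffices for (5) when $\mathrm{gen}(\cdot,s)$ is continuous for each $s$. In that case $\mathrm{gen}(W_k,S)\to\mathrm{gen}(W,S)$ in law. If the right-hand side of (5) is finite, Theorem 1 shows that these laws are Cauchy in the $1$-Wasserstein metric, which is complete, so their means converge.

Without some such condition, weak convergence is insufficient for either (1) or (5). Take $n=1$, $Z_1$ uniform on $\{\pm1\}$, $\mathcal W=[0,1]\times\{\pm1\}$, and $\ell((t,y),z)=\mathbf 1\{t=0,\ y\ne z\}$. Let $W_0=(1,1)$, $W_k=(1/k,Z_1)$, and $W=(0,Z_1)$, and let $\rho_k$ be the law of $(W_k,W_{k-1})$. Then all distances in (1) and (5) vanish, but $\mathrm{gen}(W,S)=1/2$.

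### B.4 Proofs for Section 6

**Proof of Proposition 1.** For $t>0$,

$$
\psi_p(t)\le\min(1,t^p)\,e^{t^p}\le t^{p-1}e^{t^p}\le\psi_p'(t).
$$

Hence, if $x>a:=\psi_p^{-1}(r)$, then $\psi_p(x)\ge\int_a^x\psi_p(t)\,\mathrm dt\ge r(x-a)$. It follows that

$$
rx\le r\,\psi_p^{-1}(r)+\psi_p(x)\qquad\text{for all }r,x\ge0,
$$

the case $x\le a$ being immediate. Setting $x=g$, multiplying by $f$, and integrating against $\nu$ proves (6).

For (7), we may assume $M:=\langle\nu,e^{g^p}\rangle\in[1,\infty)$. Put $h:=\big(\tfrac12(g^p-\log M)_+\big)^{1/p}$. Then

$$
g\le2^{1/p}h+(\log M)^{1/p},\qquad\psi_p(h)\le e^{g^p/2}/\sqrt M .
$$

The second inequality and Cauchy–Schwarz give $\langle\nu,f\psi_p(h)\rangle\le\|f\|_{L^2(\nu)}$. Applying (6) to $f$ and $h$ and using the first inequality proves (7). $\square$

**Proof of Theorem 4.** For fixed $S$, use (6) with $p=2$, $\mu=P_{W_kW_{k-1}|S}$, $\nu=\rho_k$, $f=d/\sqrt n$, and

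$$
g(u,v)=\frac{\sqrt n\,|\mathrm{gen}(u,S)-\mathrm{gen}(v,S)|}{d(u,v)},\qquad g(u,u):=0 .
$$

After averaging over $S$, the hypothesis bounds the last term of (6) by $\mathbf E[d(\bar W_k,\bar W_{k-1})]/\sqrt n$. Summing over $k$ as in the proof of Theorem 3 completes the proof. $\square$
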